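# LIMITS OF ACCELERATING ITERATIVE HARD THRESHOLDING FOR MATRIX COMPLETION VIA THE POLYNOMIAL METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum improves the local rate of iterative hard thresholding (IHT) for matrix completion from $1-\sigma^2$ to $1-\sigma$, where $\sigma$ measures the conditioning of the instance. We ask how much more can be gained. We consider all methods that start from the zero-filled data and use the sampling operator, linear combinations and right multiplications, which include every form of singular value thresholding. For each finite horizon, we construct a square rank-one instance on which no such method beats the rate $(1-\sigma)/(1+\sigma)$. We then find the exact asymptotic minimum of the error after any fixed number of iterations on random $m\times n$ instances with Gaussian rows, a uniformly random row space, Bernoulli sampling, rank proportional to $n$, and $m/n\to\infty$. This second result assumes bounded multipliers unless $m/n^2\to\infty$. An over-relaxed form of IHT attains the minimum.

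***Index Terms***— Matrix completion, iterative hard thresholding, lower bounds, polynomial method.

## 1. INTRODUCTION

In matrix completion, a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ must be recovered from its entries on a set $\mathcal S$. Many algorithms alternate a correction on $\mathcal S$ with a thresholded singular value decomposition (SVD) [2–4]. Plain IHT has local rate $1-\sigma^2$ [5]. Vu and Raich [1] reached $1-\sigma$ with Nesterov momentum (NAG-IHT) and showed that no other fixed momentum does better in their iteration. Their heavy ball variant [6] reaches

$$q(\sigma)=\frac{1-\sigma}{1+\sigma}.$$

These results compare parameters within one algorithm. They leave open whether a different use of the SVD could be much faster. The classical lower bound for first-order methods [7] does not answer this question. It concerns gradient queries to a specially built function, whereas an SVD is a global, nonlinear operation on the data and may be applied far from $M$. Other negative results for matrix completion concern computational hardness [8] or particular procedures such as spectral initialization [9]. We know of no lower bound on the iteration count that covers thresholding methods as a family.

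We prove such bounds for the class of methods in Definition 2. Specifically, (i) we show that $q(\sigma)$ is the best worst-case rate, already for the all-ones matrix; (ii) we bound the error after $k$ iterations on tall, uniformly sampled random matrices; and (iii) we give a variant of IHT that meets this second bound exactly in the limit. The proofs rest on one observation: after $k$ iterations, each row of the estimate is a polynomial of degree $k+1$ in the sampling pattern of that row.

## 2. PRELIMINARIES

Let $X_{\mathcal S}$ denote $X$ with its entries outside $\mathcal S$ set to zero, and let $\mathcal P_r$ be the rank-$r$ truncated SVD. The *pattern* $x_i\in\{0,1\}^n$ marks the observed entries of row $i$. We write $D=D(x)=\operatorname{diag}(x)$.

**Definition 1.** *Let $\mathcal T$ be the tangent space at $M$ to the manifold of rank-$r$ matrices. Define $\sigma\ge0$ by*

$$\sigma^2=\min_{0\ne Z\in\mathcal T}\|Z_{\mathcal S}\|_F^2/\|Z\|_F^2. \tag{1}$$

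This is the parameter $\sigma_{\min}(S_c(V_2\otimes U_2))$ of [1]. Indeed, both squares equal $1-\|\Pi_{\mathcal T}\Pi_{\mathcal S^c}\|^2$, where the two factors are the orthogonal projections onto $\mathcal T$ and onto the unobserved entries.

**Definition 2.** *Given multipliers $W_{jl}\in\mathbb R^{n\times n}$, set $X_0=M_{\mathcal S}$ and*

$$X_j=\Big[\sum_{l<j}X_lW_{jl}\Big]_{\mathcal S}\quad(1\le j\le k),\qquad X=\sum_{l\le k}X_lW_{k+1,l}.$$

*The reachable set $\mathcal R_k^L$ consists of all matrices $X$ obtained with $\|W_{jl}\|_2\le L$. We write $\mathcal R_k=\mathcal R_k^\infty$.*

Only applications of the sampling operator are counted. The multipliers may depend on everything, including $M$ itself, so line searches and restart tests are free.

Hard or soft thresholding of $Y$, with any tie-breaking, has the form $YW$ with $\|W\|_2\le1$. Products $Y_1Y_2^\top Y_3$ are also right multiples of $Y_1$. Consequently, when started from zero or from $M_{\mathcal S}$, the following methods produce matrices in $\mathcal R_k$ after $k$ applications of the sampling operator:

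- IHT with any step sizes, momentum and restarts, including all three algorithms of [1];
- SVP, SVT and normalized IHT [2–4], and accelerated proximal gradient;
- Riemannian gradient and conjugate gradient methods with the usual tangent projection and SVD retraction.

For thresholding methods with bounded scalar parameters, one can take $L$ independent of the dimensions. Methods that rescale or solve each row separately, such as alternating least squares, are not covered.

## 3. BACKGROUND

### 3.1. Known rates

**Theorem 1.** *(From [5], [1] and [6].) Suppose $\sigma>0$. From a starting point close enough to $M$, IHT with unit step converges at asymptotic rate $1-\sigma^2$. With suitably tuned parameters, NAG-IHT converges at rate $1-\sigma$, and heavy ball IHT at rate at most $q(\sigma)$.*

For large random instances, Vu, Chunikhina and Raich [10] predict $\sigma$ from the lower edge of Wachter's law. We use that prediction only for comparison.

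### 3.2. Related lower bounds

Orthogonal polynomials give average-case optimal Krylov methods for quadratics [11]. Closest to our random result is the work of Lacotte and Pilanci [12]. For sketched least squares, they obtain the rate $\gamma$ defined below among methods whose error is a univariate polynomial in one fixed matrix. Our class allows arbitrary, data-dependent matrix coefficients, so the error is a general multivariate polynomial. We must show that this freedom gains nothing.

Optimality of message passing among first-order methods or low-degree polynomials is known for models with Gaussian designs or noise [13, 14]. Our worst-case proof uses the symmetrization of Minsky and Papert [15], as in query lower bounds [16]. Our random-case proof uses a dual certificate, a strategy that also appears in low-degree estimation [17].

## 4. LIMITS OF ACCELERATION

We begin with the observation behind both bounds. The theorems are proved in the Appendix.

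**Lemma 1.** *For each choice of multipliers there is an $n\times n$ matrix $G(x)$, with entries of degree at most $k$ in $x$, such that row $i$ of $X$ equals $M_{i\cdot}D(x_i)G(x_i)$ for every $i$.*

*Proof.* Put $G_0=I$ and $G_j=\sum_{l<j}G_lW_{jl}D$. By induction, $G_j$ has degree at most $j$ and row $i$ of $X_j$ is $M_{i\cdot}D(x_i)G_j(x_i)$. Take $G=\sum_{l\le k}G_lW_{k+1,l}$. ∎

### 4.1. The worst case

**Theorem 2.** *Let $0<\sigma_0<1$, $\epsilon>0$ and $K\in\mathbb N$. There are $n$ and a sampling set for the $n\times n$ matrix $M=\mathbf 1\mathbf 1^\top$ such that $\sigma_0\le\sigma\le\sigma_0+\epsilon$, $\;0<\|M_{\mathcal S}-M\|_F\le\epsilon\|M\|_F$, and*

$$\|X-M\|_F\ \ge\ q(\sigma)^{k+1}\,\|M_{\mathcal S}-M\|_F\qquad\text{for all }k\le K\text{ and }X\in\mathcal R_k.$$

The matrix is perfectly incoherent, and the starting point is as close to it in relative terms as we wish. By Theorem 1, the rate cannot be improved. Since $q(\sigma)\ge(1-\sigma)^2$, no method in the class can guarantee more than twice the exponent of NAG-IHT in terms of $\sigma$.

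As in the classical bound, the instance depends on the horizon $K$. It is also very large and unevenly sampled. We therefore turn to typical instances.

### 4.2. Uniformly random sampling

**Assumption 1.** *Fix $0<\rho<p<1$ and let $n\to\infty$ with $r/n\to\rho$ and $m/n\to\infty$. Let $M=AV^\top$, where $A\in\mathbb R^{m\times r}$ has i.i.d. standard normal entries and $V\in\mathbb R^{n\times r}$ is uniformly distributed with orthonormal columns. Each entry is observed independently with probability $p$. The objects $A$, $V$ and $\mathcal S$ are independent.*

Define

$$\gamma=\frac{\rho(1-p)}{p(1-\rho)},\qquad w_0=1,\qquad w_t=\frac{\gamma^{-t}}{1-\rho}\ \ (t\ge1),\qquad e_k=\Big(\sum_{t=0}^{k+1}w_t\Big)^{-1}.$$

**Theorem 3.** *Under Assumption 1, fix $k\ge0$, $L<\infty$ and $\delta>0$. With probability tending to one, every $X\in\mathcal R_k^L$ satisfies*

$$\|X-M\|_F^2\ \ge\ (e_k-\delta)\,\|M\|_F^2.$$

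*If $m/n^2\to\infty$, this also holds for $L=\infty$. If $V$ is replaced by a matrix with i.i.d. Gaussian entries, both statements hold with $(1-\sqrt\rho)^2e_k$ in place of $e_k$.*

The last case is the Gaussian product used to generate $M$ in [1]. Summing the geometric series gives

$$(1-\rho)(1-\gamma)\gamma^{k+1}\le e_k\le(1-\rho)\gamma^{k+1}.$$

For small $p$, $\gamma$ is close to $\rho/p$. Thus, on average, an iteration can divide the squared error by no more than about the oversampling ratio.

Some tallness is necessary for a class this large. If $m\le n$ and $M_{\mathcal S}$ has full row rank, then $M\in\mathcal R_0$.

### 4.3. A matching algorithm

Algorithm 1 over-relaxes both steps of IHT and averages the iterates. Its inner update is a fixed-parameter form of orthogonal message passing [18, 19].

**Algorithm 1** Averaged over-relaxed IHT

1. $Y^{(0)}=M_{\mathcal S}/p$ and $X^{(0)}=\mathcal P_r(Y^{(0)})$
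2. **for** $t=1,\dots,k$ **do**
3. $\quad Z=(X^{(t-1)}-\rho Y^{(t-1)})/(1-\rho)$
4. $\quad Y^{(t)}=Z+[M-Z]_{\mathcal S}/p$ and $X^{(t)}=\mathcal P_r(Y^{(t)})$
5. **return** $\hat X=e_k\sum_{t=0}^kw_{t+1}X^{(t)}$

The output belongs to $\mathcal R_k^L$ for some $L$ depending only on $k,p,\rho$.

**Theorem 4.** *Under Assumption 1 and for fixed $k$, $\|\hat X-M\|_F^2/\|M\|_F^2\to e_k$ in probability.*

Hence $e_k$ is the exact limit of the smallest reachable squared relative error, for every sufficiently large fixed $L$. Knowing $M$ when choosing the multipliers gives no advantage over Algorithm 1.

## 5. COMPARISON OF RATES

Let $\sigma_\pm=\sqrt{p(1-\rho)}\pm\sqrt{\rho(1-p)}$. For tall matrices, the value of $\sigma$ predicted in [10] is $\sigma_-$. The optimal rate in norm is $\sqrt\gamma=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)$, which equals $q(\sigma_-)$ when $p+\rho=1$. The table evaluates these formulas; it does not report simulations.

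| $(p,\rho)$ | IHT: $1-\sigma_-^2$ | NAG-IHT: $1-\sigma_-$ | Optimal: $\sqrt\gamma$ |
|---|---|---|---|
| $(0.6,\,0.4)$ | 0.960 | 0.800 | 0.667 |
| $(0.5,\,0.1)$ | 0.800 | 0.553 | 0.333 |
| $(0.05,\,0.01)$ | 0.984 | 0.875 | 0.438 |

## 6. CONCLUSION AND FUTURE WORK

For methods built from sampling, linear combinations and right multiplications, we determined the best worst-case rate and the exact finite-iteration error on tall random instances. Two questions remain open. One is the random case with bounded aspect ratio, where the multipliers must be restricted further. The other is whether similar limits hold for methods that precondition rows separately.

## APPENDIX

### A. Proof of Theorem 2

*A distribution of row densities.* For a probability measure $\nu$, let $c_d(\nu)$ be the infimum of $\int\varphi^2d\nu$ over real polynomials with $\deg\varphi\le d$ and $\varphi(0)=1$. Put $q=q(\sigma_0)$ and

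$$\lambda(z)=\frac{1+\sigma_0^2}{2}-\frac{1-\sigma_0^2}{4}\,(z+z^{-1}).$$

This function maps the unit circle onto $[\sigma_0^2,1]$, and $\lambda(q)=0$. Let $\omega$ be the image under $\lambda$ of the Poisson measure of the point $q$.

For an admissible $\varphi$, the function $z^d\varphi(\lambda(z))$ is a polynomial with value $q^d$ at $q$. Poisson's formula and Cauchy–Schwarz give $\int\varphi^2d\omega\ge q^{2d}$. Equality would force $\varphi(\lambda(z))=q^dz^{-d}$ on the circle. This is impossible for $d\ge1$, because the left side is real.

The moment matrices of $\omega$ are positive definite. Hence the infimum is attained, and $c_d$ is continuous in the moments near $\omega$. We can therefore approximate $\omega$ by a finitely supported probability measure $\nu$, with rational masses and rational atoms in $(\sigma_0^2,1)$, such that

$$c_d(\nu)>q^{2d}\qquad(1\le d\le K+1) \tag{2}$$

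and the smallest atom $\lambda_*$ is below $(\sigma_0+\epsilon)^2$.

*The sampling set.* Let $N$ be a common denominator of the atoms, and let $0<\eta\le\epsilon^2$ be a small rational. Split the columns into $N$ equal groups. For each atom $\lambda$ and each choice of $\lambda N$ groups, let exactly $\eta n\,\nu(\lambda)/\binom N{\lambda N}$ rows be observed on precisely those groups. Choose $n$ so that all these counts are integers. The remaining $(1-\eta)n$ rows are fully observed. Then $0<\|M_{\mathcal S}-M\|_F^2\le\eta n^2$.

*The value of $\sigma$.* Every $Z\in\mathcal T$ has the form $a\mathbf 1^\top+\mathbf 1b^\top$ with $b\perp\mathbf 1$, and $\|Z\|_F^2=n(\|a\|^2+\|b\|^2)$. Taking $b=0$ and $a$ supported on a sparsest row gives $\sigma^2\le\lambda_*$.

Conversely, $\langle x_i,b\rangle$ vanishes on the complete rows and is at most $\sqrt n\|b\|$ in absolute value on the other $\eta n$ rows. Thus

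$$\|Z_{\mathcal S}\|_F^2\ge\lambda_*n\|a\|^2+(1-\eta)n\|b\|^2-2\sqrt\eta\,n\|a\|\|b\|.$$

By (1), $\sigma^2\ge\min(\lambda_*,1-\eta)-\sqrt\eta$. This is at least $\sigma_0^2$ for small $\eta$.

*The error.* Let $y_i\in\{0,1\}^N$ mark the groups observed in row $i$. By Lemma 1, the mean of row $i$ of $X\in\mathcal R_k$ is $g(y_i)$, where $g$ is multilinear, $\deg g\le k+1$ and $g(0)=0$.

Over all $y$ with $\lambda N$ ones, a monomial of degree $t\ge1$ has average $\prod_{j<t}(\lambda N-j)/(N-j)$. This is a polynomial of degree $t$ in $\lambda$ that vanishes at zero. The average of $1-g$ is therefore $\varphi(\lambda)$, with $\deg\varphi\le k+1$ and $\varphi(0)=1$. Apply Jensen's inequality within each row, then across the rows of each density, and use (2):

$$\|X-M\|_F^2\ge n\sum_{i\text{ incomplete}}(1-g(y_i))^2\ge\eta n^2\int\varphi^2d\nu\ge q^{2k+2}\|M_{\mathcal S}-M\|_F^2.$$

Finally, $q\ge q(\sigma)$ because $\sigma\ge\sigma_0$. ∎

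### B. Orthogonal polynomials

From now on, $x$ has i.i.d. Bernoulli($p$) coordinates, and $\mathbb E_x$ averages over $x$ with $V$ fixed. Constants depend only on $k,p,\rho$, and on $L$ when it is finite. The symbols $o_P$ and $O_P$ denote bounds in probability. Put

$$P=VV^\top,\quad B=V^\top DV,\quad\bar P=P-\rho I,\quad\bar D=D-pI,\quad\Omega_j=\bar D(\bar P\bar D)^j.$$

Since $P$ and $D$ are projections,

$$\bar D^2=(1-2p)\bar D+p(1-p)I,\qquad\bar P^2=(1-2\rho)\bar P+\rho(1-\rho)I. \tag{3}$$

We use asymptotic freeness under Haar conjugation [20] in the following form; see also [21].

**(F)** Let $\bar D'$ come from an independent pattern $x'$. Consider a fixed nonempty product that alternates between $\bar P$ and members of $\{\bar D,\bar D',\bar D\bar D'\}$. Its trace divided by $n$ tends to zero in probability.

These normalized traces are bounded, so (F) remains true after averaging over $x$ and $x'$.

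Define $\pi_0=1$, $\pi_1(\lambda)=\lambda-p$ and

$$\pi_{t+1}(\lambda)=(\lambda-p-\rho+2p\rho)\,\pi_t(\lambda)-b_t\pi_{t-1}(\lambda),$$

where $b_1=\rho p(1-p)$ and $b_t=(1-\rho)b_1$ for $t\ge2$. Let $h_0=1$ and $h_t=b_1\cdots b_t$.

**Lemma 2.**

*(a) For $t\ge1$, $\pi_t(B)=V^\top\Omega_{t-1}V$ and $\pi_t(0)=(-p)^t(1-\rho)^{t-1}$. Consequently,*

$$w_t=\pi_t(0)^2/h_t=h_t/(\rho(1-p))^{2t}.$$

*(b) $r^{-1}\mathbb E_x\operatorname{tr}[\pi_s(B)\pi_t(B)]\to h_t\delta_{st}$ in probability.*

*(c) $\|\mathbb E_x\Omega_j\|_F=o_P(\sqrt n)$.*

*Proof.* (a) By (3) and $P=\bar P+\rho I$,

$$(B-pI)V^\top\Omega_{t-1}V=V^\top\big[\Omega_t+\rho(1-2p)\Omega_{t-1}+\rho p(1-p)(\bar P\bar D)^{t-1}\big]V.$$

Since $V^\top\bar P=(1-\rho)V^\top$, this is the recurrence for $\pi_t$. Setting $x=0$ gives $\pi_t(0)$, and the formulas for $w_t$ follow by substitution.

(b) For $t\ge1$, (F) gives $\operatorname{tr}\pi_t(B)=\operatorname{tr}(\Omega_{t-1}\bar P)+\rho\operatorname{tr}\Omega_{t-1}=o_P(n)$. Hence $r^{-1}\mathbb E_x\operatorname{tr}\varphi(B)\to\ell(\varphi)$ for every polynomial $\varphi$, where $\ell$ is the linear functional with $\ell(\pi_t)=\delta_{t0}$. Favard's theorem gives $\ell(\pi_s\pi_t)=h_t\delta_{st}$.

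(c) The squared norm is $\mathbb E_{x,x'}\operatorname{tr}[\Omega_j(x)\Omega_j(x')]$, to which (F) applies. ∎

### C. Proof of Theorem 3

We first bound the mean error of a single row, for all polynomials at once.

**Lemma 3.** *With the infimum taken over all $n\times n$ matrices $G(x)$ of degree at most $k$,*

$$\inf_G\ \mathbb E_x\|V^\top(I-DG)\|_F^2\ge r\,(e_k-o_P(1)).$$

*Proof. The certificate.* Let $v_j\in\mathbb R^r$ be row $j$ of $V$. For $T\subset[n]$, let $Q_T$ be the orthogonal projection of $\mathbb R^r$ onto $\{v_j:j\in T\}^\perp$. Put $\chi_j=(x_j-p)/(1-p)$, and write $\chi_T$ and $x_T$ for products over $T$. Define

$$H_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}Q_{T'},\qquad H(x)=\sum_{|T|\le k+1}\chi_T\,H_T.$$

The mean $\mathbb E_x[x_T\chi_{T'}]$ equals $p^{|T|}$ if $T'\subset T$, and zero otherwise. Möbius inversion therefore gives

$$\mathbb E_x[x_TH]=p^{|T|}Q_T\qquad(|T|\le k+1).$$

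Now $V^\top DG=\sum_jv_jx_jG_{j\cdot}$. After multilinear reduction, each monomial in the $j$th term is some $x_T$ with $j\in T$ and $|T|\le k+1$. Since $Q_Tv_j=0$, we obtain $\mathbb E_x[HV^\top DG]=0$. Also $\mathbb E_xH=I_r$.

Thus $R=V^\top(I-DG)$ satisfies $\mathbb E_x\operatorname{tr}(HRV)=r$. By Cauchy–Schwarz and the orthogonality of the $\chi_T$,

$$\mathbb E_x\|R\|_F^2\ge\frac{r^2}{\mathbb E_x\|H\|_F^2},\qquad\mathbb E_x\|H\|_F^2=\sum_{t=0}^{k+1}\Big(\frac p{1-p}\Big)^t\sum_{|T|=t}\|H_T\|_F^2. \tag{4}$$

The term $t=0$ equals $r$. It remains to bound the term of each order $t\ge1$ by $r(w_t+o_P(1))$.

*The leading part of $H_T$.* Let $u_j=v_j/\|v_j\|$ and $\Pi_j=u_ju_j^\top$. Apply the concentration of random projections [22] to the coordinate vectors and their pairwise sums and differences. It gives

$$\max_j\big|\|v_j\|^2-\rho\big|=o_P(1),\qquad\mu:=\max_{i\ne j}|\langle u_i,u_j\rangle|=O_P\big(\sqrt{\log n/n}\big).$$

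We may thus assume $(k+1)\mu\le1/2$. Expanding the inverse Gram matrix of $(u_j)_{j\in T}$ in a Neumann series yields

$$Q_T=I+\sum_{s\ge1}(-1)^s\sum_{j_1,\dots,j_s}\Pi_{j_1}\cdots\Pi_{j_s}.$$

The inner sum runs over words in the letters of $T$ with no two adjacent letters equal. A word of length $s$ contributes a matrix of Frobenius norm at most $\mu^{s-1}$.

By inclusion–exclusion, $H_T$ retains exactly the words that use every letter of $T$. Let $K_T$ be the sum of $\Pi_{j_1}\cdots\Pi_{j_t}$ over the $t!$ orderings of $T$. Then $\|H_T-(-1)^tK_T\|_F\le2t^{t+1}\mu^t$, so

$$\sum_{|T|=t}\|H_T-(-1)^tK_T\|_F^2=O(n^t\mu^{2t})=O_P(\log^tn)=o_P(r). \tag{5}$$

*The norm of the leading part.* Put $J=\sum_j\chi_j\Pi_j$, and let $\psi$ be any monic polynomial of degree $t$. For $|T|=t$, the coefficient of $\chi_T$ in $\psi(J)$ is $K_T$. Indeed, words with a repeated letter and lower powers of $J$ produce terms that each involve fewer than $t$ variables. Bessel's inequality gives

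$$\Big(\frac p{1-p}\Big)^t\sum_{|T|=t}\|K_T\|_F^2\le\mathbb E_x\|\psi(J)\|_F^2. \tag{6}$$

Choose $\psi(z)=\pi_t\big(p+\rho(1-p)z\big)/(\rho(1-p))^t$. Uniformly in $x$,

$$\|pI+\rho(1-p)J-B\|_2\le\max_j\big|\rho/\|v_j\|^2-1\big|=o_P(1).$$

By Lemma 2, the right side of (6) is $r(w_t+o_P(1))$. Together with (5) and the triangle inequality, this bounds the term of order $t$ in (4) as required. ∎

The multipliers may depend on the data, so we need a law of large numbers that is uniform over them.

**Lemma 4.** *Let $M=AF^\top$, where $F\in\mathbb R^{n\times r}$ is deterministic and $\|F\|_2\le3$. Let $f_*$ be the infimum of $\mathbb E_x\|F^\top(I-DG)\|_F^2$ over $\deg G\le k$. Assume that $L<\infty$ and $m/n\to\infty$, or that $m/n^2\to\infty$. For each $\delta>0$, with probability tending to one uniformly in $F$, every $X\in\mathcal R_k^L$ satisfies $\|X-M\|_F^2\ge m(f_*-\delta n)$.*

*Proof.* Collect the multipliers in a vector $\theta$ of dimension $O(n^2)$. With $G_\theta$ from Lemma 1, put

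$$R_\theta=F^\top(I-DG_\theta),\qquad f_\theta(a,x)=\|a^\top R_\theta(x)\|^2.$$

Then $\|X-M\|_F^2=\sum_if_\theta(a_i,x_i)$, where $a_i$ is row $i$ of $A$. For fixed $\theta$, the terms are i.i.d. with mean $\bar f_\theta\ge f_*$.

*Bounded multipliers.* The matrix $DG_\theta$ is a sum of boundedly many products of boundedly many factors, each of bounded norm. Hence $\|R_\theta\|_2\le C$. Flipping one bit of $x$ changes $D$ by rank one, so it changes $R_\theta$ by at most $C$ in nuclear norm. It therefore changes $\|R_\theta\|_F^2$ by a bounded amount.

Fix a small $\xi>0$. McDiarmid's inequality over the $mn$ bits shows that $\sum_i\|R_\theta(x_i)\|_F^2\ge m\bar f_\theta-\xi mn$, except with probability $e^{-c\xi^2mn}$. Given $\mathcal S$, the error is a combination of $mr$ independent $\chi_1^2$ variables with weights in $[0,C^2]$, and the weights add up to that sum. Bernstein's inequality then gives

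$$\Pr\Big\{\sum_if_\theta(a_i,x_i)<mf_*-2\xi mn\Big\}\le2e^{-c'\xi^2mn}.$$

The multipliers have a $\xi$-net in spectral norm of size $(1+2L/\xi)^{O(n^2)}$. Since $m/n\to\infty$, a union bound covers the net. Moving to the nearest net point changes the error by at most $C'\xi\|A\|_F^2$, and $\|A\|_F^2\le2mn$ with probability tending to one. Taking $\xi$ small proves this case.

*Arbitrary multipliers.* Hypercontractivity [23, Ch. 10] states that $\mathbb E_xg^4\le C(\mathbb E_xg^2)^2$ for polynomials $g$ of degree at most $k+1$. Apply it to the entries of $R_\theta$ and use Minkowski's inequality:

$$\mathbb Ef_\theta^2\le3\,\mathbb E_x\|R_\theta\|_F^4\le3C\bar f_\theta^{\,2}.$$

For fixed $(a,x)$, the function $f_\theta(a,x)-s$ is a polynomial of degree at most $2k+2$ in the $O(n^2)$ parameters $(\theta,s)$. The sets $\{f_\theta>s\}$ therefore have VC dimension $O(n^2)$ [24]. Let $\Delta$ be the largest difference between their empirical and true probabilities. Since $m/n^2\to\infty$, the VC theorem [22] gives $\Delta=o_P(1)$.

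Integrating over $0\le s\le u\bar f_\theta$, for any $u>0$, we obtain simultaneously for all $\theta$

$$\frac1m\sum_if_\theta(a_i,x_i)\ge\mathbb E\min(f_\theta,u\bar f_\theta)-u\bar f_\theta\Delta\ge\bar f_\theta\Big(1-\frac{3C}u-u\Delta\Big).$$

Take $u$ large, and use $\bar f_\theta\ge f_*$ and $f_*\le\|F\|_F^2\le9n$. ∎

To prove Theorem 3, condition on $F=V$ and combine Lemmas 3 and 4 with $\|M\|_F^2/(mr)\to1$.

For a Gaussian factor $F$, scale its entries to variance $1/n$ and write $F=V\Lambda$ in polar form. Then $V$ is uniform, the extreme singular values of $\Lambda$ tend to $1\pm\sqrt\rho$, and again $\|M\|_F^2/(mr)\to1$. Lemma 3 gives $f_*\ge r\big((1-\sqrt\rho)^2e_k-o_P(1)\big)$, and Lemma 4 finishes the proof. ∎

### D. Proof of Theorem 4

*An idealized iteration.* Run Algorithm 1 with $\mathcal P_r(Y)$ replaced by $YP$. Denote the resulting iterates by $\tilde Y^{(t)}$ and the output by $\tilde X$. Since $M\bar P=(1-\rho)M$, induction shows that row $i$ of $\tilde Y^{(t)}$ is

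$$M_{i\cdot}\big(I+N_t(x_i)\big),\qquad N_t=-\Omega_t/\pi_{t+1}(0).$$

By Lemma 2(a), row $i$ of $M-\tilde X$ is $a_i^\top\varphi(B(x_i))V^\top$, where

$$\varphi=e_k\sum_{t=0}^{k+1}w_t\,\pi_t/\pi_t(0).$$

Lemma 2 gives $r^{-1}\mathbb E_x\|\varphi(B)\|_F^2\to e_k^2\sum_tw_t=e_k$. Given $V$, the rows are i.i.d. and their norms have fourth moment $O(n^2)$. By Chebyshev's inequality, $\|\tilde X-M\|_F^2/(mr)\to e_k$.

*The covariance.* Repeated use of (3) expresses $\Omega_tP\Omega_t$ as a fixed linear combination of $I$ and the $\Omega_j$. By Lemma 2(c), there is a constant $\tau_t$ such that

$$\big\|\mathbb E_x(I+N_t)^\top P(I+N_t)-P-\tau_tI\big\|_F=o_P(\sqrt n).$$

The sample covariance $(\tilde Y^{(t)})^\top\tilde Y^{(t)}/m$ differs from this expectation by $O(n^2/m)=o(n)$ in mean squared Frobenius norm. It is therefore within $o_P(n)$ of $P+\tau_tI$ in the nuclear norm $\|\cdot\|_*$.

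*The true iteration.* We show by induction that $\|Y^{(t)}-\tilde Y^{(t)}\|_F=o_P(\sqrt{mn})$. The two matrices agree at $t=0$. Assume the claim for $Y=Y^{(t)}$. Since $\|\tilde Y^{(t)}\|_F=O_P(\sqrt{mn})$, we have

$$Y^\top Y/m=P+\tau_tI+E,\qquad\|E\|_*=o_P(n).$$

Write $\mathcal P_r(Y)=Y\hat P$, where $\hat P$ maximizes $\operatorname{tr}(\hat PY^\top Y)$ among rank-$r$ orthogonal projections. Comparing $\hat P$ with $P$ and using $\|\hat P-P\|_2\le1$ gives

$$\tfrac12\|\hat P-P\|_F^2=r-\operatorname{tr}(\hat PP)\le\|E\|_*.$$

It follows that

$$\|Y(\hat P-P)\|_F^2/m\le(1+|\tau_t|)\|\hat P-P\|_F^2+\|E\|_*=o_P(n).$$

Thus $\|X^{(t)}-\tilde Y^{(t)}P\|_F=o_P(\sqrt{mn})$. The remaining operations are Lipschitz in the Frobenius norm with fixed constants, so the claim passes to $t+1$. It also yields $\|\hat X-\tilde X\|_F=o_P(\sqrt{mn})$, which proves the theorem. ∎
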